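# The First-Order Laws of Knowledge and Belief on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Özgün derive from Stalnaker's postulates a topological account of belief: a proposition is believed when it fails only on a nowhere dense set. We study the first-order logic of knowledge and this kind of belief, with constant domains and without identity, on the real line and every other perfect Polish space. We give two effective systems, $\mathsf{Ord}\subsetneq\mathsf{Free}$. The system $\mathsf{Free}$ is sound and strongly complete for the models in which all definable relations are Borel, and it is not finitely axiomatizable. For arbitrary models the logic depends on set theory, but it always lies between the two systems. It equals $\mathsf{Ord}$ under the Continuum Hypothesis, and $\mathsf{Free}$ if there is a Luzin set of size $\aleph_\omega$. Thus $\mathsf{Ord}$ consists of the laws valid in every forcing extension, and $\mathsf{Free}$ of those valid in some. One of the new laws also shows that the schemes usually quoted for Friedman's measure and category quantifiers are incomplete for Borel structures.

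## 1 Introduction

An agent may believe of each ticket in a lottery that it will lose, while knowing that some ticket will win [13]. The usual logics of belief exclude this when there are finitely many tickets. They leave open which *infinite* lotteries are possible, and the answer depends on what belief is.

Bjorndahl and Özgün [4] offer a principled account. They refine Stalnaker's postulates [16] by separating knowledge from knowability. In their strongest system, a proposition is believed exactly when its interior is dense, which is the semantics proposed on other grounds by Baltag et al. [2]. An agent who is uncertain about a real quantity, such as her height, then believes of each number that it is not the true value.

As observed in [4], such belief cannot in general be described by a single doxastic range, and "almost everywhere" semantics is proposed there for further study. The propositional logic of belief does not detect this phenomenon, since it is just $\mathsf{KD45}$.

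Quantifiers do detect it, and they reveal that the agent's beliefs obey further laws. For example, on the real line a family of beliefs that is linearly ordered by implication is always jointly possible. Our aim is to find all such laws.

We work with knowledge and belief over a constant domain, without identity and without a separate knowability operator. We define systems $\mathsf{Ord}\subsetneq\mathsf{Free}$ and prove the following for every perfect Polish space $X$.

- $\mathsf{Free}$ is sound and strongly complete for the models on $X$ in which every definable relation is Borel (Theorem 3).
- The logic of all models on $X$ lies between $\mathsf{Ord}$ and $\mathsf{Free}$. It is $\mathsf{Ord}$ under the Continuum Hypothesis (CH), and $\mathsf{Free}$ if there is a Luzin set of size $\aleph_\omega$ (Theorem 7).

So ZFC does not settle the laws of belief about a real quantity, but both extremes can be axiomatized exactly.

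This work connects two lines of research. The first is the topological semantics of quantified modal logic [14]. Kremer [11] showed that quantified $\mathsf{S4}$ is complete for the rational line but not for the real line. The failure of infinite conjunction for belief has been studied, with propositional quantifiers, by Ding [5].

The second line concerns quantifiers of largeness, such as Keisler's "uncountably many" [10] and Friedman's measure and category quantifiers [17]. There the small sets are closed under countable unions, which is false of nowhere dense sets. We know of no earlier completeness theorem for the latter on the reals. We borrow two ideas from this literature: describing an uncountable model by finite patterns, as in Shelah's work on two-cardinal models [15], and Friedman's use of indiscernibles to obtain Borel models.

The paper is organized as follows. Section 2 gives the semantics and some first laws. Section 3 treats Borel models and Section 4 treats arbitrary models. Section 5 compares our axioms with Friedman's, and Section 6 concludes.

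## 2 Knowledge, Belief, and Quantifiers

The language has countably many predicate letters of each arity and is generated by
$$\varphi::=P(\bar y)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists y\,\varphi\mid K\varphi\mid B\varphi .$$
We write $\hat K$ for $\neg K\neg$ and $\hat B$ for $\neg B\neg$.

### 2.1 Topological models

A **model** on a nonempty space $X$ consists of a nonempty domain $D$ and a set $v(P)\subseteq X\times D^n$ for each $n$-ary letter $P$. Connectives and quantifiers are interpreted classically at each point. For a formula $\varphi$ with individuals assigned to its free variables, let $[\![\varphi]\!]$ be the set of points where it is true. Then
$$\begin{array}{lcl}
x\models K\varphi&\text{iff}&[\![\varphi]\!]=X,\\
x\models B\varphi&\text{iff}&X\setminus[\![\varphi]\!]\text{ is nowhere dense.}
\end{array}$$
The second clause says that $[\![\varphi]\!]$ has dense interior. Dually, $\hat B\varphi$ says that $[\![\varphi]\!]$ is dense in some nonempty open set. We write $\mathrm{Log}(X)$ for the set of formulas valid in all models on $X$.

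From now on $X$ is a nonempty **perfect Polish** space: separable, completely metrizable, and without isolated points. We fix a base $U_1,U_2,\dots$ of nonempty open sets.

The semantics of [4] also carries an open epistemic range $U$. No operator changes $U$, and $U$ is itself perfect Polish, so we lose nothing by taking $U=X$.

Following Friedman, we call a model **totally Borel** if $D$ is a standard Borel space and $\{(x,\bar d):x\models\varphi(\bar d)\}$ is Borel for every formula $\varphi$.

### 2.2 The basic system

Let $\mathsf{QKB}$ consist of classical predicate logic, the axioms and necessitation rule of $\mathsf{S5}$ for $K$, and the schemes in Table 1. It is sound on every space.

| | | |
|---|---|---|
| (K$_B$) | $B(\varphi\to\psi)\to(B\varphi\to B\psi)$ | Distribution |
| (D$_B$) | $B\varphi\to\hat B\varphi$ | Consistency |
| (sPI) | $B\varphi\to KB\varphi$ | Strong positive introspection |
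| (KB) | $K\varphi\to B\varphi$ | Knowledge implies belief |

*Table 1: Basic schemes for belief*

A set of sentences is **consistent** in a system if the system refutes no finite conjunction of its members. A system is **strongly complete** for a class of models if every consistent set of sentences is true at some point of some model in the class.

For $n\ge2$, consider the **independence law**
$$K\exists y\,P(y)\wedge\forall\bar z\,BR(\bar z)\ \to\ \exists y_1\dots\exists y_n\bigwedge_{i\le n}\hat K\bigl(P(y_i)\wedge R(\bar y_{-i})\bigr),\tag{I$_n$}$$
where $R$ has arity $n-1$ and $\bar y_{-i}$ omits $y_i$. If every world supplies an individual, the law finds $n$ worlds, each of which bears out the agent's belief about the individuals supplied by the others.

The law (I$_2$) resembles Freiling's axiom of symmetry [7]. Its validity reflects a classical fact about set mappings with nowhere dense values [1]. Taking $P=\neg R$ in (I$_2$) gives the principle mentioned in the introduction:
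$$\forall y\forall z\bigl(K(Ry\to Rz)\vee K(Rz\to Ry)\bigr)\wedge\forall y\,BRy\ \to\ \hat K\forall y\,Ry.$$
This fails on $\mathbb Q$, as one sees by letting $R(m)$ exclude the first $m$ rationals. So it is not provable in $\mathsf{QKB}$.

The higher laws involve cardinalities. Let $\Phi$ map the $m$-element subsets of a set $Z$ to subsets of $Z$. An $(m+1)$-element set $H\subseteq Z$ is **free** for $\Phi$ if $z\notin\Phi(H\setminus\{z\})$ for all $z\in H$.

**Theorem 1** (Kuratowski [12]; see [6]). *We have $|Z|\ge\aleph_{\alpha+m}$ if and only if every such $\Phi$ whose values have size less than $\aleph_\alpha$ has a free set of size $m+1$.*

A **Luzin set** is an uncountable set that meets every meager set in a countable set. Any two perfect Polish spaces have homeomorphic dense $G_\delta$ subspaces, so the existence of a Luzin set of a given size does not depend on $X$.

**Proposition 2.** *Let $n\ge1$.*

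1. *(I$_2$) is valid on $X$.*
2. *If there is a Luzin set of size $\aleph_n$, then (I$_{n+1}$) is valid on $X$.*
3. *If $2^{\aleph_0}\le\aleph_n$, then (I$_{n+2}$) is not valid on $X$.*

*Proof.* For (1) and (2), assume the antecedent. For each point $x$ choose $d_x$ with $x\models P(d_x)$, and fix a countable dense set $Q\subseteq X$.

(1) By the Baire category theorem, some $x_1$ satisfies $R(d_q)$ for all $q\in Q$. Some $x_2\in Q$ satisfies $R(d_{x_1})$. Then $d_{x_1},d_{x_2}$ are the required witnesses.

(2) Let $L$ be the Luzin set. For $F\subseteq L$ of size $n-1$, let $\Phi(F)$ consist of the points of $L$ that falsify $R(d_{p_1},\dots,d_{p_n})$ for some $p_1,\dots,p_n\in F\cup Q$. This set is countable, so Theorem 1 gives a free set $\{x_1,\dots,x_n\}$. Choose $x_{n+1}\in Q$ satisfying $R(d_{x_1},\dots,d_{x_n})$. The $d_{x_i}$ are the required witnesses.

(3) By Theorem 1 there is a finite-valued $\Phi$ on the $(n+1)$-element subsets of $X$ with no free set of size $n+2$. Give $\Phi$ the value $\emptyset$ on smaller sets. Let $D=X$, $[\![P(d)]\!]=\{d\}$, and $[\![R(\bar d)]\!]=X\setminus(\{\bar d\}\cup\Phi(\{\bar d\}))$. The antecedent holds. Witnesses for the consequent would be distinct and would form a free set. ∎

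## 3 The Basic System Extended

The proof of Proposition 2 finds worlds in two ways. Some are chosen generically, so as to bear out countably many beliefs fixed independently of them. Others are taken from a countable dense set, and can be made to bear out finitely many beliefs fixed earlier. Our axioms describe the finite combinations of these two moves.

Let $G$ be a set, whose elements we call **draws**. We define formal terms called **sites**, which stand for worlds, and **names**, which stand for individuals. A **statement** is a formula whose free variables have all been replaced by names. The terms are generated simultaneously:

- $\mathsf o$ is a site, and so is every draw.
- If $\chi$ is a statement, then $\mathsf k(\chi)$ is a site, and so is $\mathsf b_n(\chi)$ for every integer $n>\operatorname{rk}(\chi)$.
- If $w$ is a site and $\exists y\,\varphi$ is a statement, then $\mathsf e(w,\exists y\,\varphi)$ is a name.

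For a term or statement $t$, the **rank** $\operatorname{rk}(t)$ is the largest $n$ such that $\mathsf b_n$ occurs in $t$, or $0$ if there is none. The **support** $\operatorname{supp}(t)$ is the finite set of draws occurring in $t$. Both definitions count occurrences at any depth of nesting.

The site $\mathsf o$ stands for the actual world. Table 2 lists the statements **demanded** at each site.

| Site | Demand | |
|---|---|---|
| any $w$ | $\exists y\,\varphi(y)\to\varphi(\mathsf e(w,\exists y\,\varphi))$ | Witness |
| $\mathsf k(\chi)$ | $\hat K\chi\to\chi$ | Possibility |
| $\mathsf b_n(\chi)$ | $\hat B\chi\to\chi$ | Plausibility |
| any $w$ that trusts $\psi$ | $B\psi\to\psi$ | Trust |

*Table 2: Demands*

Only draws and $\mathsf b$-sites trust anything. In this section we use **free trust**:
$$g\text{ trusts }\psi\iff g\notin\operatorname{supp}(\psi),\qquad \mathsf b_n(\chi)\text{ trusts }\psi\iff\operatorname{rk}(\psi)<n.$$

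Let $\Delta$ be a finite set of demands, each tagged with its site. Let $\delta_w$ be the conjunction of those at $w$. Throughout these conjunctions, replace distinct names by distinct fresh variables $\bar z$. The **sampling axiom** for $\Delta$ is the sentence
$$\exists\bar z\,\Bigl(\delta_{\mathsf o}\wedge\bigwedge_{w\ne\mathsf o}\hat K\delta_w\Bigr),\tag{S$_\Delta$}$$
where $w$ ranges over the sites with a demand in $\Delta$. This sentence belongs to the original language. The terms serve only to specify which variables may occur where.

Let $\mathsf{Free}$ be $\mathsf{QKB}$ together with all sampling axioms for free trust. These axioms can be effectively enumerated.

For example, take $G=\{1,\dots,n\}$ and $c_i=\mathsf e(i,\exists y\,P(y))$. The draw $i$ trusts $R(\bar c_{-i})$, so
$$\exists\bar z\bigwedge_{i\le n}\hat K\Bigl(\bigl(\exists y\,P(y)\to P(z_i)\bigr)\wedge\bigl(BR(\bar z_{-i})\to R(\bar z_{-i})\bigr)\Bigr)$$
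is an axiom. With (sPI) it yields (I$_n$).

**Theorem 3.** *For every perfect Polish space $X$, the system $\mathsf{Free}$ is sound and strongly complete for the totally Borel models on $X$.*

### 3.1 Soundness

We first set up notation that will be used again in Section 4. Fix a model on $X$, a point $x_0$, and a finite set $\Delta$ of demands. Only the finitely many terms occurring in $\Delta$ matter, so we may take $G$ finite.

An **allocation** $u$ assigns a basic open set to each $\mathsf b$-site occurring in $\Delta$. There are countably many allocations. Given $u$ and $s\in X^G$, we define values $t[s]$ recursively, writing $\chi[s]$ for the statement $\chi$ with each name $c$ replaced by $c[s]$.

- $\mathsf o[s]=x_0$, and $g[s]=s(g)$ for $g\in G$.
- $\mathsf e(w,\exists y\,\varphi)[s]$ is an individual that satisfies $\varphi[s]$ at $w[s]$, if there is one.
- $\mathsf k(\chi)[s]$ is a point of $[\![\chi[s]]\!]$, if there is one.
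- For $b=\mathsf b_n(\chi)$, the value $b[s]$ is a point of $u(b)$. It lies in $[\![\chi[s]]\!]$ if that set meets $u(b)$.

Each choice is made by a fixed selection function of the values of the immediate constituents, and of $u(b)$ in the last case, with a constant default value. Thus $t[s]$ depends only on $s|_{\operatorname{supp}(t)}$ and on the values of $u$ at the sites occurring in $t$.

Let $N(\psi,s)$ be the set of points where $B\psi[s]\to\psi[s]$ fails. This set is always nowhere dense.

Witness and possibility demands hold automatically at the values of their sites. So (S$_\Delta$) is true at $x_0$ as soon as $u$ and $s$ satisfy the following two conditions.

**(A)** For each site $b=\mathsf b_n(\chi)$, the set $u(b)$ meets $[\![\chi[s]]\!]$ if the latter is somewhere dense. Also, $u(b)$ misses $N(\psi,s)$ whenever $\Delta$ has a trust demand for $\psi$ at $b$.

**(B)** $s(g)\notin N(\psi,s)$ whenever $\Delta$ has a trust demand for $\psi$ at a draw $g$.

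**Lemma 4.** *Every sampling axiom for free trust is valid in every totally Borel model on $X$. If it involves at most $n$ draws, where $n\ge1$, and there is a Luzin set of size $\aleph_n$, then it is valid in every model on $X$.*

*Proof.* For every $s$, some allocation satisfies (A). To see this, treat the sites $b=\mathsf b_m(\chi)$ in order of increasing $m$. The statement $\chi$ and all statements trusted by $b$ have rank below $m$, so their values are already determined. Take a nonempty open set in which $[\![\chi[s]]\!]$ is dense, or $X$ if there is none. Shrink it to a basic open set $u(b)$ that misses the finitely many relevant sets $N(\psi,s)$.

It therefore suffices to find one $s$ that satisfies (B) for *all* allocations.

Suppose the model is totally Borel. By the Jankov–von Neumann theorem [9, 18.1], the selection functions can be chosen measurable for the $\sigma$-algebra generated by the analytic sets. The sets with the Baire property are closed under the Souslin operation [9, 29.14]. Hence preimages of analytic sets under Baire measurable maps have the Baire property. By induction, for each allocation, all the maps $s\mapsto t[s]$ on $X^G$ are Baire measurable.

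If $g$ trusts $\psi$, the set $\{s:s(g)\in N(\psi,s)\}$ therefore has the Baire property. Since $N(\psi,s)$ does not depend on $s(g)$, all its sections in direction $g$ are nowhere dense. By the Kuratowski–Ulam theorem [9, 8.41], it is meager. There are countably many such sets as $u$, $g$ and $\psi$ vary, so some $s$ avoids them all.

Now let the model be arbitrary, and let $L$ be a Luzin set of size $\aleph_n$. Adding unused draws, assume $|G|=n$. For $F\subseteq L$ of size $n-1$, let $\Phi(F)$ be the union of the sets $L\cap N(\psi,s)$. The union ranges over all allocations, all $\psi$ trusted in $\Delta$, and all $s:\operatorname{supp}(\psi)\to F$, so it is countable. By Theorem 1 there is a free set $H$ of size $n$. Any bijection $s:G\to H$ satisfies (B) for all allocations. ∎

### 3.2 Completeness

The next two lemmas apply to any trust relation. Let $\Lambda$ extend $\mathsf{QKB}$ by axioms that include (S$_\Delta$) for every finite set $\Delta$ of demands over $G$. We treat names as constants: a statement is a theorem if replacing its distinct names by distinct fresh variables gives a theorem.

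A **solution** for a set $\Gamma$ of sentences is a family $(\Gamma_w)$ of maximal $\Lambda$-consistent sets of statements, indexed by the sites, such that:

- $\Gamma\subseteq\Gamma_{\mathsf o}$;
- $\Gamma_w$ contains every demand at $w$;
- all the $\Gamma_w$ contain the same statements of the forms $K\varphi$ and $B\varphi$.

**Lemma 5.** *Every $\Lambda$-consistent set $\Gamma$ of sentences has a solution.*

*Proof.* Add to $\Gamma$ all demands at $\mathsf o$, and all statements $\hat K\delta$ where $\delta$ is a finite conjunction of demands at one other site. Any finitely many added statements follow from the matrix of one sampling axiom, with the names restored. Since $\Gamma$ contains no names, the enlarged set is consistent. Extend it to a maximal consistent set $\Gamma_{\mathsf o}$.

For $w\ne\mathsf o$, the set $\{\varphi:K\varphi\in\Gamma_{\mathsf o}\}$ is consistent with the demands at $w$. Otherwise $K\neg\delta\in\Gamma_{\mathsf o}$ for some finite conjunction $\delta$ of these demands. Extend their union to a maximal consistent set $\Gamma_w$.

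Finally, $\mathsf{S5}$ and (sPI) prove $\theta\to K\theta$ whenever $\theta$ is $K\varphi$, $B\varphi$, or the negation of either. So each $\Gamma_w$ agrees with $\Gamma_{\mathsf o}$ on these statements. ∎

We now place a solution in the space. The draws will fill a comeager set, and the $\mathsf b$-sites will occupy a dense sequence of Cantor sets.

**Lemma 6.** *Let $G=X$. Suppose that every statement is trusted by all but finitely many draws, and by all sites $\mathsf b_n(\chi)$ with $n$ sufficiently large. If $\Gamma$ has a solution, then $\Gamma$ is true at some point of a model on $X$.*

*Proof.* Choose pairwise disjoint nowhere dense Cantor sets $E_0,E_1,\dots$ with $E_n\subseteq U_n$ for $n\ge1$. This can be done recursively, because every nonempty open subset of $X$ includes a nowhere dense Cantor set.

There are $2^{\aleph_0}$ sites. So there is a map $f$ from $X$ to the sites such that:

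- $f$ maps $E_0$ onto the set of all sites;
- for $n\ge1$, $f$ maps $E_n$ onto the set of sites of the form $\mathsf b_n(\chi)$;
- at every other point $x$, the value $f(x)$ is the draw $x$.

Let $D$ be the set of names, and let $P(\bar c)$ be true at $x$ when $P(\bar c)\in\Gamma_{f(x)}$. We claim that for every statement $\varphi$,
$$x\models\varphi\iff\varphi\in\Gamma_{f(x)}.\tag{1}$$
We use induction on $\varphi$, counting names as atomic. The Boolean cases are immediate. The quantifier case follows from the witness demands.

If $K\varphi$ belongs to one $\Gamma_w$, then $\varphi$ belongs to all of them. Otherwise $\neg\varphi\in\Gamma_{\mathsf k(\neg\varphi)}$. Since $f$ is surjective, this settles the case of $K$.

Suppose $B\varphi$ belongs to the sets $\Gamma_w$. Then $\varphi\in\Gamma_w$ for every $w$ that trusts $\varphi$. By the induction hypothesis, $\varphi$ can fail only on finitely many of the $E_n$ and at finitely many further points. This is a nowhere dense set, so $B\varphi$ is true.

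Suppose $B\varphi$ does not belong to them. Then $\hat B\neg\varphi$ does, so $\neg\varphi\in\Gamma_{\mathsf b_n(\neg\varphi)}$ for all large $n$. Hence $\varphi$ fails somewhere in $U_n$ for all large $n$. Every nonempty open set includes $U_n$ for infinitely many $n$. So $\varphi$ fails on a dense set, and $B\varphi$ is false.

This proves (1), and $\Gamma$ is true at any point mapped to $\mathsf o$. ∎

*Proof of Theorem 3.* Soundness follows from Lemma 4. For completeness, let $\Gamma$ be consistent. Lemma 5 gives a solution over $G=\mathbb N$. We turn it into a homogeneous solution over $X$.

When the draws are linearly ordered, the **shape** of an expression is obtained by renaming its draws $1,\dots,m$ in increasing order. This applies to sites, to names, and to pairs $(w,\varphi)$ consisting of a site and a statement.

List the countably many shapes of pairs as $p_1,p_2,\dots$. By Ramsey's theorem there are infinite sets $\mathbb N\supseteq H_1\supseteq H_2\supseteq\cdots$ with the following property. The assertion "$\varphi\in\Gamma_w$" has the same truth value for all pairs $(w,\varphi)$ of shape $p_i$ whose draws lie in $H_i$. Call $p_i$ *positive* if that value is "true".

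Fix a Borel linear order on $X$. Over $G=X$, put $\varphi\in\Gamma'_w$ when $(w,\varphi)$ has positive shape. Any finitely many pairs over $X$ can be moved into a sufficiently late $H_i$ by an order-preserving renaming of draws. There, membership in the original solution agrees with membership in the new family.

A failure to be a solution would be witnessed by finitely many pairs. It would also survive injective renaming, since free trust and consistency are invariant under such renaming. Hence $(\Gamma'_w)$ is a solution.

Free trust satisfies the hypothesis of Lemma 6. It remains to make the model constructed there totally Borel.

A term is determined by its shape and an increasing tuple from $X$. So the names and the sites form standard Borel spaces, each a countable disjoint union of Borel sets of tuples. Every nonempty standard Borel space is a Borel image of the Cantor set, so $f$ can be chosen Borel.

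For a fixed formula $\varphi$, the shape of $(w,\varphi(\bar c))$ is determined by the shapes of $w$ and the $c_j$, together with the order relations among their draws. It is therefore a Borel function of $(w,\bar c)$. By (1), the relation $x\models\varphi(\bar c)$ is Borel. ∎

## 4 Weaker Laws for Arbitrary Models

Under CH, the law (I$_3$) fails in some model on $X$. To obtain laws that need no measurability assumption, we must restrict trust.

A **forest** is a partial order in which every set ${\downarrow}h=\{g:g\le h\}$ is a finite chain. A **growing forest** on $G$ is a sequence of forests
$${\le_0}\subseteq{\le_1}\subseteq{\le_2}\subseteq\cdots$$
on $G$ whose union is a linear order.

Given a growing forest, the **time** $\tau(t)$ of a term or statement $t$ is the least $i\ge\operatorname{rk}(t)$ such that $\operatorname{supp}(t)$ is a $\le_i$-chain. Its **past** is the finite set
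$$\operatorname{past}(t)=\{g: g\le_{\tau(t)}h\text{ for some }h\in\operatorname{supp}(t)\}.$$
If $t'$ occurs in $t$, then $\tau(t')\le\tau(t)$. We define **ordered trust** by
$$g\text{ trusts }\psi\iff g\notin\operatorname{past}(\psi),\qquad \mathsf b_n(\chi)\text{ trusts }\psi\iff\tau(\psi)<n.$$

Let $\mathsf{Ord}$ be $\mathsf{QKB}$ together with the sampling axioms for ordered trust, over all growing forests on finite sets. Such a growing forest is eventually constant, so these axioms can be effectively enumerated.

Ordered trust implies free trust, so $\mathsf{Ord}\subseteq\mathsf{Free}$. Two draws that are incomparable in $\le_0$ suffice to derive (I$_2$) in $\mathsf{Ord}$.

**Theorem 7.** *Let $X$ be a perfect Polish space.*

1. *$\mathsf{Ord}\subseteq\mathrm{Log}(X)\subseteq\mathsf{Free}$.*
2. *Under CH, $\mathsf{Ord}$ is sound and strongly complete for the class of all models on $X$.*
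3. *If there is a Luzin set of size $\aleph_\omega$, then $\mathsf{Free}$ is sound and strongly complete for that class.*

### 4.1 Soundness without measurability

The Kuratowski–Ulam theorem is no longer available. Instead, we keep nonmeager sets of options open along the branches of a forest.

Let $\le$ be a forest on a finite set $G$. A **strategy** $S$ assigns a nonmeager set $S_g(p)\subseteq X$ to each $g\in G$ and each map $p$ from the strict predecessors of $g$ to $X$. An assignment $s\in X^G$ **obeys** $S$ if $s(g)\in S_g(s|_{<g})$ for all $g$. A **refinement** of $S$ is a strategy obtained by shrinking its values.

**Lemma 8.** *Let $S$ be a strategy and let $C\subseteq G$ be a chain.*

1. *If $F$ is a function on $X^C$ with countable range, then $S$ has a refinement such that $F(s|_C)$ is the same for all $s$ obeying it.*
2. *Let $N$ assign nowhere dense sets to the elements of $X^C$, and let $U$ be nonempty and open. There are a basic open set $U'\subseteq U$ and a refinement of $S$ such that $U'\cap N(s|_C)=\emptyset$ for all $s$ obeying it.*

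*Proof.* (1) We may enlarge $C$ to its downward closure, which is still a chain. Use induction on $|C|$, the empty case being trivial.

Let $g$ be the top of $C$. For each $p\in X^{C\setminus\{g\}}$, the function $x\mapsto F(p,x)$ is constant on some nonmeager subset of $S_g(p)$. Shrink $S_g(p)$ to that subset, and call the constant $F^-(p)$. Now apply the induction hypothesis to $F^-$.

(2) Apply (1) to the function sending $p$ to the least $j$ with $U_j\subseteq U\setminus N(p)$. ∎

The next lemma lets the forest grow. Each new predecessor of a node can be kept out of a nowhere dense set determined by that node and its old predecessors.

**Lemma 9.** *Let ${\le}\subseteq{\le'}$ be forests on a finite set $G$, and let $S$ be a strategy for $\le$. For each $h\in G$, let $N_h$ assign nowhere dense sets to the elements of $X^{{\downarrow}h}$, where ${\downarrow}h$ is taken in $\le$. Then there is a strategy $S'$ for $\le'$ such that every $s$ obeying $S'$ obeys $S$ and satisfies*
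$$s(g)\notin N_h(s|_{{\downarrow}h})\quad\text{whenever }g\le'h\text{ and }g\not\le h.$$

*Proof.* We use induction on $|G|$. The components of $\le'$ can be treated separately, so assume that $\le'$ has a least element $r$. Then $r$ is minimal for $\le$, and $H=\{h:r\not\le h\}$ is a union of components of $\le$.

Call a basic open set $U'$ *safe* if the restriction of $S$ to $H$ has a refinement such that $U'$ misses $N_h(s|_{{\downarrow}h})$ for every $h\in H$ and every $s$ obeying that refinement. Applying Lemma 8(2) once for each $h\in H$ shows that every nonempty open set includes a safe set. So the union $O$ of the safe sets is dense and open. Put $S'_r=S_r\cap O$, which is nonmeager.

For $x\in S'_r$, define a strategy on $G\setminus\{r\}$ as follows. On $H$, use a refinement belonging to a safe set that contains $x$. On the nodes above $r$ in $\le$, use $S$ with $x$ substituted for the value at $r$. Make the same substitution in the functions $N_h$.

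The induction hypothesis now gives a strategy for $\le'$ on $G\setminus\{r\}$. Let $S'$ follow it when the value at $r$ is $x$. This is permitted because $r$ is below every node in $\le'$. For values at $r$ outside $S'_r$, define $S'$ arbitrarily.

Every $s$ obeying $S'$ obeys $S$. The required conditions with $g=r$ hold by safety, and the others hold by the induction hypothesis. ∎

**Lemma 10.** *Every sampling axiom for ordered trust is valid in every model on $X$.*

*Proof.* We use the notation of Section 3.1, and find $u$ and $s$ satisfying (A) and (B). Let $\Psi$ be the finite set of statements for which $\Delta$ has a trust demand.

Start with the strategy for $\le_0$ whose values are all $X$. At stage $i$ we have a strategy for $\le_i$, and $u$ is defined on the $\mathsf b$-sites of time below $i$. The stage has two steps.

*Step 1.* Treat the sites $b=\mathsf b_n(\chi)$ of time $i$ in order of increasing $n$. The $\mathsf b$-sites inside $\chi$ have smaller index and time at most $i$, so they have already been treated. The same holds for those inside any $\psi\in\Psi$ trusted by $b$, because $\tau(\psi)<n\le i$. The supports of $\chi$ and of each such $\psi$ are $\le_i$-chains.

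Let $F(s)$ be the least $j$ such that $[\![\chi[s]]\!]$ is dense in $U_j$, or $1$ if there is none. By Lemma 8(1), refine the strategy so that $F$ has a constant value $j$. Starting from $U_j$, apply Lemma 8(2) to $N(\psi,\cdot)$ for each $\psi\in\Psi$ trusted by $b$. Let $u(b)$ be the resulting basic open set. Then (A) holds at $b$ for every obeying assignment.

*Step 2.* Pass to a strategy for $\le_{i+1}$ by Lemma 9. For $N_h(s)$, take the union of the sets $N(\psi,s)$ over those $\psi\in\Psi$ with $\tau(\psi)\le i$ and $\operatorname{supp}(\psi)\subseteq\{g:g\le_ih\}$.

Both steps only shrink the set of obeying assignments. Stop after a stage by which all sites have been treated and the forest has become the final linear order $\le$.

Choose an obeying assignment $s$ recursively along $\le$. When choosing $s(g)$, also avoid $N(\psi,s)$ for each $\psi\in\Psi$ whose support lies strictly below $g$. This is possible because finitely many nowhere dense sets cannot cover a nonmeager set.

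Condition (A) holds by Step 1. For (B), suppose that $g$ trusts $\psi\in\Psi$. If $\operatorname{supp}(\psi)$ lies strictly below $g$, then the choice of $s(g)$ took care of $\psi$. This includes the case of empty support.

Otherwise let $h=\max\operatorname{supp}(\psi)$. Then $g\le h$, but $g\not\le_{\tau(\psi)}h$. So there is some $i\ge\tau(\psi)$ with $g\not\le_ih$ and $g\le_{i+1}h$. The support of $\psi$ is a $\le_i$-chain with top $h$. Step 2 of stage $i$ therefore ensures that $s(g)\notin N(\psi,s)$. ∎

### 4.2 Completeness and the continuum

We use the following theorem of ZFC.

**Theorem 11** (Todorčević [18]). *There is a function $\rho:[\omega_1]^2\to\omega$ such that $\{\alpha<\beta:\rho(\alpha,\beta)\le i\}$ is finite for all $\beta<\omega_1$ and $i<\omega$, and such that for all $\alpha<\beta<\gamma$,*
$$\rho(\alpha,\gamma)\le\max\{\rho(\alpha,\beta),\rho(\beta,\gamma)\},\qquad \rho(\alpha,\beta)\le\max\{\rho(\alpha,\gamma),\rho(\beta,\gamma)\}.$$

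*Proof of Theorem 7.* Part (1) follows from Lemma 10 and Theorem 3. Part (3) follows from Lemma 4 and Theorem 3, since uncountable subsets of a Luzin set are Luzin sets.

For (2), put $\alpha\le_i\beta$ if $\alpha=\beta$, or if $\alpha<\beta$ and $\rho(\alpha,\beta)\le i$. The first inequality of Theorem 11 makes $\le_i$ transitive. The second makes the predecessors of each node a chain, and this chain is finite. So we have a growing forest on $\omega_1$. By CH, we can transfer it to $G=X$.

A finite set of demands involves finitely many draws. Restricting the growing forest to these draws changes neither times nor trust. So all the sampling axioms over $G$ belong to $\mathsf{Ord}$, and Lemma 5 gives a solution for every $\mathsf{Ord}$-consistent set.

A statement $\psi$ is trusted by every draw outside the finite set $\operatorname{past}(\psi)$, and by every $\mathsf b_n(\chi)$ with $n>\tau(\psi)$. Lemma 6 now gives a model on $X$. ∎

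For the consequences we use standard facts about forcing [3]. CH holds in some forcing extension. Adding uncountably many Cohen reals preserves cardinals, and these reals form a Luzin set. If $\aleph_n$ of them are added over a model of CH, where $n\ge1$, then $2^{\aleph_0}=\aleph_n$ in the extension. Derivability in an effective system is unaffected by forcing.

**Corollary 12.** *A formula belongs to $\mathsf{Ord}$ if and only if it is valid on $\mathbb R$ in every forcing extension. It belongs to $\mathsf{Free}$ if and only if it is valid on $\mathbb R$ in some forcing extension. The law (I$_3$) belongs to $\mathsf{Free}$ but not to $\mathsf{Ord}$.*

*Proof.* Theorem 7(1) holds in every extension. The lower bound is attained after forcing CH, and the upper bound after adding $\aleph_\omega$ Cohen reals. The last claim follows from Proposition 2(3). ∎

**Corollary 13.** *Infinitely many different logics occur as $\mathrm{Log}(\mathbb R)$ in forcing extensions. Moreover, $\mathsf{Free}$ cannot be axiomatized over $\mathsf{QKB}$ by the substitution instances of finitely many formulas.*

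*Proof.* For $n\ge1$, take an extension in which $2^{\aleph_0}=\aleph_n$ and there is a Luzin set of that size. By Proposition 2, (I$_m$) is valid there exactly when $m\le n+1$. This proves the first claim.

Any finitely many theorems of $\mathsf{Free}$ follow from sampling axioms with at most $n$ draws, for some $n$. By Lemma 4 they are valid on $\mathbb R$ in the $n$th extension. Validity on a space is preserved by the rules and by substitution of formulas for predicate letters. Hence the instances of these theorems do not yield (I$_{n+2}$). ∎

## 5 Belief as a Quantifier

Our results can also be stated without modalities. Consider relational first-order logic without identity, extended by a quantifier $\mathsf M y$ that means "for all $y$ outside a nowhere dense set". Its structures have universe $\mathbb R$. Such a structure is totally Borel if all relations definable in this logic are Borel.

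**Corollary 14.** *Over totally Borel structures, this logic is countably compact and its validities are computably enumerable. Under CH, the same holds over all structures on $\mathbb R$.*

*Proof.* Take a fresh unary letter $N$. Define a translation $\varphi\mapsto\varphi^t$ that commutes with the connectives and $\exists$, sends $P(\bar y)$ to $KP(\bar y)$, and sends $\mathsf My\,\varphi$ to $B\forall y(N(y)\to\varphi^t)$. Add the axioms $K\exists y\,N(y)$ and $\forall y\,\hat KN(y)$. For each letter $P$ and argument place, also add the universal closure of
$$\hat K(N(y)\wedge N(z))\to\bigl(KP(\dots y\dots)\leftrightarrow KP(\dots z\dots)\bigr).$$

A structure in a finite vocabulary gives a modal model of these axioms with $D=\mathbb R$. Interpret its relations rigidly, and make $N(d)$ true at $x$ when $d$ and $x$ are interchangeable in every argument place of every relation. The translation preserves truth. Interchangeability is definable, so total Borelness is preserved too.

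Conversely, take a modal model of the axioms on $\mathbb R$, and say that $d$ *represents* $x$ if $x\models N(d)$. Let $P(\bar x)$ hold when $KP(\bar d)$ holds for some, equivalently all, representatives $\bar d$ of $\bar x$. By induction, the same equivalence holds between $\varphi(\bar x)$ and $\varphi^t(\bar d)$. If the modal model is totally Borel, each definable relation is thus both analytic and coanalytic, hence Borel.

Both claims now follow from Theorems 3 and 7. ∎

It is natural to ask whether the sampling axioms merely express a Fubini law. Friedman's system for the quantifier $\forall^*$, read as "for almost all" or "for comeagerly many", rests on such a law. In its usual presentation [17, 19], it adds to first-order logic with identity the renaming of bound variables and the following schemes, or their duals:
$$\neg\forall^*x\,\bot,\qquad\forall^*x\,(x\ne y),\qquad\forall^*x\,\varphi\wedge\forall^*x\,\psi\to\forall^*x(\varphi\wedge\psi),$$
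$$\forall x(\varphi\to\psi)\to(\forall^*x\,\varphi\to\forall^*x\,\psi),\qquad\forall^*x\,\forall^*y\,\varphi\leftrightarrow\forall^*y\,\forall^*x\,\varphi.$$
These are usually quoted as complete for totally Borel structures. The counterpart of (I$_3$) shows that this statement needs correction. We have not seen Friedman's original manuscript, and our claim concerns only the schemes just displayed.

**Proposition 15.** *The sentence*
$$\begin{aligned}&\forall^*x\,\exists y\,P(x,y)\wedge\forall y\,\forall z\,\forall^*x\,R(x,y,z)\ \to\\&\qquad\exists\bar x\,\exists\bar y\,\Bigl(\bigwedge_{i\le3}P(x_i,y_i)\wedge R(x_1,y_2,y_3)\wedge R(x_2,y_1,y_3)\wedge R(x_3,y_1,y_2)\Bigr)\end{aligned}$$
*holds for all Borel relations $P,R$ on $\mathbb R$, for both Lebesgue measure and category. It is not derivable from the displayed schemes.*

*Proof.* Assume the antecedent. By the Jankov–von Neumann theorem, there is a Borel function $h$ with $P(x,h(x))$ for almost all $x$. By Fubini or Kuratowski–Ulam, each of the three $R$-conjuncts holds with $y_i=h(x_i)$ for almost all triples $\bar x$. This gives the consequent.

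For underivability, consider finite structures partitioned into sets $V$ and $Y$. Each carries a map $p:Y\to V$, extended by the identity on $V$, and a relation $R_0\subseteq V\times Y\times Y$. We forbid elements $y_1,y_2,y_3$, distinct or not, such that
$$R_0(py_1,y_2,y_3),\quad R_0(py_2,y_1,y_3),\quad R_0(py_3,y_1,y_2).$$

This class is closed under substructures and free amalgamation. Indeed, any two $y_i$ in a forbidden configuration occur together in a tuple. So in a free amalgam all three lie in one factor, and their images under $p$ lie there too. The class is uniformly locally finite, so its Fraïssé limit $M$ is homogeneous and $\aleph_0$-categorical [8, Chapter 7].

Call $x$ *generic* over a finite substructure $A$ if $x\in V\setminus A$ and $R_0(x,y,z)$ holds for all $y,z\in Y\cap A$. Adding such a point to $A$ creates no forbidden configuration, because no element of $Y\cap A$ maps to it. So generic points exist in $M$. By homogeneity they all have the same type over $A$. A point generic over $A$ is also generic over every substructure of $A$.

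Let $\forall^*x\,\varphi(x,\bar a)$ mean that $\varphi(x,\bar a)$ holds for $x$ generic over the substructure generated by $\bar a$. This condition on $\bar a$ is invariant under automorphisms, hence definable. So the interpretation extends to nested quantifiers.

It gives a nonprincipal ultrafilter on the definable sets, which verifies every scheme except the last. For the last, observe that $x$ is generic over $A$ and $x'$ is generic over $A\cup\{x\}$ exactly when $x,x'$ are distinct and both generic over $A$. This condition is symmetric.

Finally, let $P(x,y)$ say that $y\in Y$ and $p(y)=x$. Let $R(x,y,z)$ say that $R_0(x,y,z)$ holds if $y,z\in Y$. In $M$, every element of $V$ is the image of an element of $Y$, because such an element can be added without adding any tuple to $R_0$. So the antecedent is true. The consequent would give a forbidden configuration. ∎

## 6 Conclusion and Discussion

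At the propositional level, belief as "truth at most points" has the familiar logic $\mathsf{KD45}$. With quantifiers, over a continuum of possibilities, it satisfies an infinite hierarchy of laws that limit the lotteries an agent can face.

For totally Borel models, all these laws arise from combining two ways of finding a world: drawing it generically, and selecting it from a countable dense set. Without measurability, the combinations governed by a growing forest remain valid, and under CH they generate every law. In both cases the logic is effective, countably compact, and the same for all perfect Polish spaces.

Several questions remain. We have not determined $\mathrm{Log}(\mathbb R)$ under every set-theoretic hypothesis, and Martin's Axiom with the failure of CH is a natural next case. We do not know whether $\mathsf{Ord}$ is finitely axiomatizable. Finally, our completeness theorems do not cover the knowability modality of [4]. In the models of Lemma 6, every definable proposition that is not believed has empty interior, so that modality would require a different construction.

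## References

[1] F. Bagemihl (1973): The existence of an everywhere dense independent set. *Michigan Mathematical Journal* 20.

[2] A. Baltag, N. Bezhanishvili, A. Özgün & S. Smets (2016): Justified belief and the topology of evidence. In *Proc. of WoLLIC 2016*, Springer, pp. 83–103.

[3] T. Bartoszyński & H. Judah (1995): *Set Theory: On the Structure of the Real Line*. A K Peters.

[4] A. Bjorndahl & A. Özgün (2017): Logic and topology for knowledge, knowability, and belief (extended abstract). In *Proc. of TARK 2017*, arXiv:1707.09978. Full version: arXiv:1612.02055.

[5] Y. Ding (2021): On the logic of belief and propositional quantification. *Journal of Philosophical Logic* 50.

[6] P. Erdős, A. Hajnal, A. Máté & R. Rado (1984): *Combinatorial Set Theory: Partition Relations for Cardinals*. North-Holland.

[7] C. Freiling (1986): Axioms of symmetry: throwing darts at the real number line. *Journal of Symbolic Logic* 51, pp. 190–200.

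[8] W. Hodges (1993): *Model Theory*. Cambridge University Press.

[9] A. S. Kechris (1995): *Classical Descriptive Set Theory*. Springer.

[10] H. J. Keisler (1970): Logic with the quantifier "there exist uncountably many". *Annals of Mathematical Logic* 1, pp. 1–93.

[11] P. Kremer (2014): Quantified modal logic on the rational line. *Review of Symbolic Logic* 7, pp. 439–454.

[12] K. Kuratowski (1951): Sur une caractérisation des alephs. *Fundamenta Mathematicae* 38, pp. 14–17.

[13] H. E. Kyburg (1961): *Probability and the Logic of Rational Belief*. Wesleyan University Press.

[14] H. Rasiowa & R. Sikorski (1963): *The Mathematics of Metamathematics*. PWN.

[15] S. Shelah (1971): Two cardinal compactness. *Israel Journal of Mathematics* 9, pp. 193–198.

[16] R. Stalnaker (2006): On logics of knowledge and belief. *Philosophical Studies* 128, pp. 169–199.

[17] C. I. Steinhorn (1985): Borel structures and measure and category logics. In J. Barwise & S. Feferman, editors: *Model-Theoretic Logics*, Springer, Chapter XVI.

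[18] S. Todorčević (1987): Partitioning pairs of countable ordinals. *Acta Mathematica* 159, pp. 261–294.

[19] M. van Lambalgen (1990): The axiomatization of randomness. *Journal of Symbolic Logic* 55, pp. 1143–1167.
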